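# An area formula for Sobolev and BV shifts of Gaussian measure, and applications to entropy and optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Let $T=I+u$, where $u$ is an integrable $\ell^2$-valued map whose distributional derivative is a finite measure with values in the Hilbert–Schmidt operators. Every $u$ in the Malliavin–Sobolev space $\mathbb D^{1,1}(\ell^2)$ is of this kind. We prove that, outside a null set, $T$ satisfies the area formula with the Carleman–Fredholm Jacobian. In particular, the image of $\gamma$ is absolutely continuous with respect to $\gamma$ if and only if $I+\nabla u$ is almost surely invertible. This removes the assumption of continuous differentiability from the theorems of Ramer, Kusuoka and Üstünel–Zakai. The proof rests on an approximation by conditionally Gaussian vectors in total variation. We deduce an exact entropy formula for shifts in $\mathbb D^{1,2}$, the Monge–Ampère equation for the optimal transport of $\gamma$ to any measure of finite relative entropy, and strong well-posedness of Brownian equations with bounded path-dependent drift in $\mathbb D^{1,2}$.

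## 1. Introduction and statement of the main results

### 1.1 Overview

Let $X$ be a sequence of independent standard Gaussian variables, with law $\gamma$ on $W=\mathbb R^{\mathbb N}$. We ask when a nonlinear perturbation $X+u(X)$ has a density with respect to $\gamma$, and what its density and relative entropy are.

The simplest non-Gaussian models are the conditionally Gaussian vectors $\sqrt A\,X$, with $A$ independent of $X$. In dimension $d<\infty$, Celli and Peccati [7] estimate their relative entropy and total variation distance to a Gaussian law of covariance $K$ through Hilbert–Schmidt norms of $A-K$. Their constants depend on $d$, and their entropic estimate requires $A$ to be almost surely invertible. For $d=\infty$, the Feldman–Hájek theorem involves the same two ingredients: if $A-I$ is Hilbert–Schmidt, the law of $\sqrt A\,X$ given $A$ has a density exactly when $A$ is invertible.

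We show that this dichotomy persists for nonlinear maps, whose linear part depends on $X$ itself.

**Theorem 1 (Informal version of Theorems 2 and 3).** *Let $u:W\to\ell^2$ be of Sobolev class, or only of bounded variation, with Hilbert–Schmidt derivative. After removal of a null set, $I+u$ obeys the change of variables formula with multiplicities. The law of $X+u(X)$ has a density if and only if $I+\nabla u$ is almost surely invertible. In that case, given a sufficiently accurate noisy observation of $X$, the vector $X+u(X)$ is nearly Gaussian in total variation with high probability.*

The proof has two parts. First, a dimension-free estimate treats shifts whose derivative is close to a constant in $L^1$. Second, conditioning on a noisy observation of $X$ turns an arbitrary shift into one of this type. The conditional laws are singular with respect to $\gamma$, but Bayes' formula still relates their densities exactly to the one we seek.

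### 1.2 Main abstract results

Write $H=\ell^2$, with norm $|\cdot|$. Let $\mathcal S$ be the space of Hilbert–Schmidt operators on $H$, with norm $\|\cdot\|$. A function on $W$ is *cylindrical* if it is a smooth function of finitely many coordinates, bounded together with all its derivatives. Put $\partial_j^*=x_j-\partial_j$.

**Definition 1.** A Borel map $u\in L^1(\gamma;H)$ belongs to $BV$ if there is an $\mathcal S$-valued Borel measure $Du$ on $W$, of finite total variation $V(u)=|Du|(W)$, such that
$$\int u_i\,\partial_j^*\varphi\,d\gamma=\int\varphi\,d(Du)_{ij}\tag{1.1}$$
for all $i,j$ and all cylindrical $\varphi$ vanishing for large $|x_j|$. We write $Du=\nabla u\,\gamma+D^\perp u$ for its Lebesgue decomposition.

The spaces $\mathbb D^{1,p}(H)$, $p\ge1$, are contained in $BV$. For their elements, $\nabla u$ is the Malliavin derivative and $D^\perp u=0$.

The Carleman–Fredholm determinant $\det_2(I+B)$ is the continuous extension to $\mathcal S$ of $\det(I+B)e^{-\operatorname{tr}B}$. It vanishes exactly when $I+B$ is not invertible, and $|\det_2(I+B)|\le e^{\|B\|^2/2}$; see [4, 21].

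**Theorem 2 (Area formula).** *Let $u\in BV$ and $T=I+u$. The series*
$$\delta u(x)=\sum_{i\ge1}\big(x_iu_i(x)-(\nabla u)_{ii}(x)\big)\tag{1.2}$$
*converges in $\gamma$-probability. Put*
$$\Lambda=\det{}_2(I+\nabla u)\,e^{-\delta u-|u|^2/2},\qquad M=\{I+\nabla u\text{ is invertible}\}.$$
*There is a Borel set $W_0$ with $\gamma(W_0)=1$ such that the following hold.*

*(i) For every Borel $g:W\to[0,\infty]$,*
$$\int g\,|\Lambda|\,d\gamma=\int\sum_{x\in W_0,\;Tx=y}g(x)\;\gamma(dy).\tag{1.3}$$

*(ii) The image of $\gamma|_M$ under $T$ is absolutely continuous with respect to $\gamma$, with density*
$$y\mapsto\sum_{x\in W_0\cap M,\;Tx=y}|\Lambda(x)|^{-1}.$$
*The image of $\gamma|_{W\setminus M}$ is singular. In particular, $T_\#\gamma\ll\gamma$ if and only if $\gamma(M)=1$.*

*(iii) The set $W_0\cap M$ is a countable union of Borel sets on each of which $T$ is injective.*

Let $X'$ be an independent copy of $X$. For $0<s<1$, put $c=\sqrt{1-s^2}$ and $\xi=cX+sX'$. We write $\mathcal N(m,\Sigma)$ for the Gaussian law on $W$ with mean $m$ and covariance $\Sigma$, and $d_{TV}(\alpha,\beta)=\sup_E|\alpha(E)-\beta(E)|$.

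**Theorem 3 (Conditional Gaussianity).** *In the setting of Theorem 2, assume $\gamma(M)=1$ and put $A=(I+\nabla u)(I+\nabla u)^*$.*

*(i) As $s\to0$,*
$$\mathbb E\,d_{TV}\Big(\operatorname{Law}(TX\mid\xi),\ \mathcal N\big(\mathbb E[TX\mid\xi],\,s^2A(\xi)\big)\Big)\to0.$$

*(ii) If $u_n\in BV$ and $\mathbb E|u_n-u|+V(u_n-u)\to0$, then $(I+u_n)_\#\gamma\to T_\#\gamma$ in total variation.*

### 1.3 Remarks on Theorem 2

**Remark 1.** The set $W_0$ cannot be omitted. Already on $\mathbb R$, the identity plus the Cantor function maps a null set onto a set of positive measure.

**Remark 2.** The Hilbert–Schmidt class cannot be replaced by a larger Schatten class. Take $u_i(x)=\theta_i2^{-i}\sin(2^ix_i)$ with $\theta_i=1/(2\sqrt i)$. Then $u$ is bounded in $H$, $\|\nabla u\|_{op}\le1/2$, and $\nabla u$ is bounded in every Schatten class of exponent larger than $2$. The Hellinger affinity between the laws of $X_i+u_i(X)$ and $X_i$ is
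$$\mathbb E\big[(1+\partial_iu_i)^{1/2}e^{-X_iu_i/2-u_i^2/4}\big]=1-\theta_i^2/16+O(\theta_i^3).$$
By Kakutani's theorem, $T_\#\gamma$ is singular.

**Remark 3.** The result localizes. Suppose that $u$ agrees with an element of $BV$ on each cell of a countable Borel partition. Summing over the cells gives (i)–(iii), with $\Lambda$ and $M$ defined cell by cell. This covers $\mathbb D^{1,1}_{loc}(H)$.

### 1.4 Applications

Write $D(\mu\|\gamma)$ for relative entropy. Let $\kappa_y$ be the conditional law of $X$ given $TX=y$, and put
$$p(x)=\kappa_{Tx}(\{x\}),\qquad \mathsf H(X\mid TX)=\mathbb E[-\log p(X)]\in[0,\infty].\tag{1.4}$$

**Theorem 4 (Entropy formula).** *For every $u\in\mathbb D^{1,2}(H)$, with the value $+\infty$ allowed,*
$$D(T_\#\gamma\,\|\,\gamma)=\tfrac12\mathbb E|u|^2-\mathbb E\log|\det{}_2(I+\nabla u)|+\mathsf H(X\mid TX).$$
*The last term vanishes if and only if $T$ is injective on a set of full measure.*

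Next let $\mu=g\gamma$ be a probability measure of finite relative entropy. Feyel and Üstünel [9, Theorem 4.1] proved that there is a unique coupling of $\gamma$ and $\mu$ minimizing the cost $|x-y|^2$. It is induced by a map $T=I+\nabla\phi$ with $\phi\in\mathbb D^{1,2}$, and $T$ is injective on a set of full measure.

**Theorem 5 (Monge–Ampère equation).** *Assume only that $D=D(\mu\|\gamma)<\infty$. Then $\nabla\phi\in BV$ and $V(\nabla\phi)\le2\sqrt D+4D$. Let $\nabla^2\phi$ be the density of the absolutely continuous part of its derivative, and let $\mathcal L\phi=\sum_i\big((\nabla^2\phi)_{ii}-x_i\partial_i\phi\big)$, the series converging in probability. Then*
$$g(T)\,\det{}_2(I+\nabla^2\phi)\,\exp\big(\mathcal L\phi-\tfrac12|\nabla\phi|^2\big)=1\qquad\gamma\text{-a.e.}$$

Tsirelson's example shows that a bounded path-dependent drift need not admit a strong solution. One square-integrable Malliavin derivative rules this out.

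**Theorem 6 (Strong solutions).** *Let $b:[0,1]\times C_0([0,1];\mathbb R^k)\to\mathbb R^k$ be bounded and progressively measurable. Assume that $w\mapsto b(\cdot,w)$ belongs to $\mathbb D^{1,2}(L^2([0,1];\mathbb R^k))$ under Wiener measure. Then*
$$dY_t=b(t,Y)\,dt+dB_t,\qquad Y_0=0,$$
*has a strong solution, and pathwise uniqueness holds.*

### 1.5 Literature review

**Change of variables.** Nonlinear, non-adapted transformations of Wiener measure were first studied by Cameron and Martin. The Jacobian $\Lambda$ is due to Ramer [19]. Kusuoka [14] and Üstünel and Zakai [21] developed the theory, including multiplicities and Sard's lemma, for maps that are locally $H$-$C^1$: the map $h\mapsto u(x+h)$ must be differentiable, with derivative continuous in $\mathcal S$. Sobolev regularity does not imply this.

To our knowledge, earlier results for Sobolev shifts need additional structure, such as a contraction property, monotonicity, adaptedness or exponential integrability; see [4, 21].

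In finite dimension Theorem 2 is classical, and follows from Lusin approximation by smooth maps [12]. A Lipschitz approximation of Lusin type on Gaussian spaces, for exponents $p>1$, is proved in [1]; we do not use it. Total variation estimates for Sobolev maps with finite-dimensional range are studied in [13].

**The applications.** Feyel and Üstünel obtained a subsolution property for the Monge–Ampère equation [9], and the equation itself for log-concave targets [10]. Bogachev and Kolesnikov proved a version of it under the additional assumption $\log g\in L^1(\gamma)$ [5]. Under finite Fisher information, they proved Sobolev regularity and the equation for the inverse map [6].

Üstünel and Zakai [22] proved invertibility of adapted Sobolev shifts under an exponential integrability condition on $\|\nabla u\|^2$. Üstünel [23] characterized invertibility of adapted shifts by the equality of entropy and energy. Theorem 4 is an anticipating counterpart of that result.

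**Borrowed ideas.** Lemma 4 adapts the obstacle-problem decomposition of Ouyang, Spector and Stockdale [17] to matrix fields on Gaussian space. Combining a weak-type bound with positivity to control total variation is an idea of Allard, used by De Philippis and Rindler [8]. The rescaling (2.3) was used to blow up sets of finite perimeter in [2]. For $BV$ theory on Wiener space, see [3, 11, 20].

### 1.6 Structure of the paper

Section 2 collects preliminaries. Section 3 treats shifts close to a linear map, and Section 4 proves Theorems 2 and 3. The Appendix proves Theorems 4–6 and the four lemmas.

## 2. Preliminaries

### 2.1 Results on densities and distances

For finite measures $\alpha,\beta$ on a Polish space, let $d\alpha/d\beta\in[0,\infty]$ be the ratio of their densities with respect to any common dominating measure. It is positive $\alpha$-a.e. The set where it is infinite is $\beta$-null and carries the singular part of $\alpha$. Off that set, it is the density of the absolutely continuous part.

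This ratio is preserved when both measures are transported by the same Borel bijection. The usual chain rule holds when $\beta$ is replaced by an equivalent measure. If $\alpha=\alpha^1(dx)\alpha_x(dy)$ and $\beta=\beta^1(dx)\beta_x(dy)$ for probability kernels $\alpha_x,\beta_x$, then, with jointly measurable versions,
$$\frac{d\alpha}{d\beta}(x,y)=\frac{d\alpha^1}{d\beta^1}(x)\,\frac{d\alpha_x}{d\beta_x}(y)\qquad\alpha\text{-a.e.}\tag{2.1}$$
To see this, use $(\alpha^1+\beta^1)(dx)(\alpha_x+\beta_x)(dy)$ as the dominating measure.

The total variation norm is lower semicontinuous under weak convergence. Also $2\int 1\wedge\frac{d\nu}{d\gamma}\,d\gamma=1+\nu(W)-|\nu-\gamma|(W)$. Hence, for finite positive measures,
$$\nu_n\to\nu\text{ weakly and }\nu\perp\gamma\quad\Longrightarrow\quad d\nu_n/d\gamma\to0\text{ in }\gamma\text{-probability}.\tag{2.2}$$

### 2.2 Further notation

Let $\pi_n$ be the projection on the first $n$ coordinates and $\mathbb E_n$ the conditional expectation given these coordinates.

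For $h\in H$, put $\langle h,x\rangle=\sum_ih_ix_i$ when the series converges, and $0$ otherwise. The set of convergence has full measure and is invariant under translation by $H$. For $B\in\mathcal S$, put $\ell_B(x)=\sum_jx_jBe_j$, where $(e_j)$ is the canonical basis. This series converges in $L^2(\gamma;H)$, and $D\ell_B=B\gamma$.

For $v\in BV$, write $T_v=I+v$, $\mu_v=(T_v)_\#\gamma$ and $f_v=d\mu_v/d\gamma$.

On $\mathbb R^d$, with standard Gaussian measure $\gamma_d$, put $L=-\Delta+x\cdot\nabla$ and $P_t=e^{-tL}$. Let $k_t$ be the Mehler kernel of $P_t$ with respect to $\gamma_d$. Recall that $\nabla L=(L+1)\nabla$.

### 2.3 Maps of bounded variation

A *cylindrical field* has finitely many nonzero components, all of them cylindrical. The next three lemmas are proved in Section 5.3.

**Lemma 1.** *For $u\in BV$ there are cylindrical fields $u_n$ such that $u_n\to u$ in $L^1(\gamma;H)$, $\nabla u_n\to\nabla u$ in probability, and $\limsup_n\mathbb E\|\nabla u_n\|\le V(u)$.*

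**Lemma 2.** *If $u_n\in BV$, $V(u_n)\le C$ and $u_n\to u$ in $L^1(\gamma;H)$, then $u\in BV$ and $V(u)\le C$.*

With $\xi=cX+sX'$ as before, put $Z=sX-cX'$. Then $\xi$ and $Z$ are independent with law $\gamma$, and $X=c\xi+sZ$. Define
$$u^\xi(z)=s^{-1}u(c\xi+sz),\qquad\text{so that}\qquad T_uX=c\xi+s\,T_{u^\xi}Z.\tag{2.3}$$

**Lemma 3.** *Let $u\in BV$. For each $s$ and almost every $\xi$, one has $u^\xi\in BV$ and $\nabla u^\xi(z)=\nabla u(c\xi+sz)$ for almost every $z$. Moreover $\mathbb E\,V(u^\xi)\le V(u)$. As $s\to0$,*
$$\|\nabla u(X)-\nabla u(\xi)\|\to0\quad\text{and}\quad V\big(u^\xi-\ell_{\nabla u(\xi)}\big)\to0\qquad\text{in probability}.$$

## 3. Bounds for shifts close to a linear map

The analytic input is the following lemma, proved in Section 5.2. Its constants do not depend on $d$.

**Lemma 4.** *Let $F$, $b$ and $G$ be, respectively, a centered function, a vector field and a matrix field in $L^2(\gamma_d)$. Suppose that, for every polynomial $\psi$,*
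$$\int F\,L\psi\,d\gamma_d=\int\big(\langle G,\nabla^2\psi\rangle+\langle b,\nabla\psi\rangle\big)\,d\gamma_d.$$
*Then*
$$\int1\wedge|F|\,d\gamma_d\le2\Big(\int\|G\|\,d\gamma_d\Big)^{1/2}+\sqrt{\pi/2}\int|b|\,d\gamma_d.$$

**Proposition 1.** *Let $v\in BV$ and $m=\mathbb Ev$.*

*(a) $\mathbb E|v-m|\le\frac\pi2V(v)$.*

*(b) The series defining $\delta v$ converges in probability, and $\mathbb E[1\wedge|\delta(v-m)|]\le4V(v)^{1/2}$.*

*(c) If $B\in\mathcal S$ and $I+B$ is invertible, then*
$$d_{TV}\big(\mu_v,\mathcal N(m,(I+B)(I+B)^*)\big)\le4\big(\|(I+B)^{-1}\|_{op}\,V(v-\ell_B)\big)^{1/2}.$$

*Proof.* **Step 1: centered cylindrical fields, with $B=0$.** Work on $\mathbb R^d$ and put $\eta=\mathbb E\|\nabla v\|$. The Maurey–Pisier inequality [18] gives
$$\mathbb E|v|\le\tfrac\pi2\,\mathbb E|\nabla v(X)X'|\le\tfrac\pi2\eta,$$
which is (a). For (b) and (c) we may assume $\eta\le1$. Then $2\sqrt\eta+(\pi/2)^{3/2}\eta\le4\sqrt\eta$.

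For polynomial $\psi$,
$$\mathbb E[\delta v\,L\psi]=\mathbb E\langle v,(L+1)\nabla\psi\rangle=\mathbb E\langle\nabla v,\nabla^2\psi\rangle+\mathbb E\langle v,\nabla\psi\rangle.$$
Lemma 4 gives (b).

Put $Y=X+v(X)$. Gaussian integration by parts gives
$$\mathbb E[L\psi(Y)]=\mathbb E\langle\nabla v(X),\nabla^2\psi(Y)\rangle+\mathbb E\langle v(X),\nabla\psi(Y)\rangle.\tag{3.1}$$
For $t>0$ define
$$F_t=\mathbb E[k_t(Y,\cdot)]-1,\quad G_t=e^{-2t}\,\mathbb E[\nabla v(X)k_t(Y,\cdot)],\quad b_t=e^{-t}\,\mathbb E[v(X)k_t(Y,\cdot)].$$
These belong to $L^2(\gamma_d)$, because $v$ and $\nabla v$ are bounded and
$$\|k_t(y,\cdot)\|_{L^2}=k_{2t}(y,y)^{1/2}\le C_{t,d}\,e^{|y|^2/4}.$$
Applying (3.1) to $P_t\psi$ shows that they satisfy the hypothesis of Lemma 4. The $L^1$ norms of $G_t$ and $b_t$ are at most $\eta$ and $\mathbb E|v|$. Since $1+F_t$ is a probability density,
$$d_{TV}\big((1+F_t)\gamma_d,\gamma_d\big)=\int(F_t)_-\,d\gamma_d\le\int1\wedge|F_t|\,d\gamma_d\le4\sqrt\eta.$$
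Letting $t\to0$ proves (c) by lower semicontinuity.

**Step 2: general $v$, with $B=0$.** Translating, we may assume $m=0$; note that $\delta m=\langle m,\cdot\rangle$ converges. Lemma 1 and lower semicontinuity give (a) and (c).

Suppose that $v=\pi_lv$ for some $l$, and let $v_n$ be given by Lemma 1. The finite sums $\delta(\pi_l(v_n-\mathbb Ev_n))$ converge in probability to $\delta v$, so (b) holds for $v$.

In general, apply this case to $(\pi_l-\pi_k)v$. Its variation tends to zero as $k,l\to\infty$, by dominated convergence. Hence the partial sums of $\delta v$ are Cauchy in probability, and the bound for $\pi_lv$ passes to the limit.

**Step 3: general $B$.** Put $B_k=\pi_kB\pi_k$. For large $k$, the operator $I+B_k$ is invertible and defines a linear bijection of $W$. We have
$$T_v=m+(I+B_k)T_w,\qquad w=(I+B_k)^{-1}(v-m-\ell_{B_k}).\tag{3.2}$$
The field $w$ is centered, and $V(w)\le\|(I+B_k)^{-1}\|_{op}V(v-\ell_{B_k})$. Step 2 gives (c) for $B_k$. Let $k\to\infty$ and use lower semicontinuity again. ∎

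For $v\in BV$ define
$$J_v=\frac{\exp(\delta v+|v|^2/2)}{f_v\circ T_v}.$$
This takes values in $[0,\infty)$ almost everywhere. For a finite-dimensional diffeomorphism it equals $|\det_2(I+\nabla v)|$.

**Proposition 2.** *Let $v_n\in BV$ and $B\in\mathcal S$. If $V(v_n-\ell_B)\to0$, then $J_{v_n}\to|\det_2(I+B)|$ in probability.*

*Proof.* We first record two identities. For $m\in H$, the Cameron–Martin formula gives
$$f_{v+m}(T_{v+m}x)=f_v(T_vx)\exp\big(\langle m,x\rangle+\langle m,v(x)\rangle+|m|^2/2\big).$$
The numerator of $J$ changes by the same factor, so $J_{v+m}=J_v$. We may therefore assume $\mathbb Ev_n=0$.

Next, let $C=\pi_kC\pi_k$ with $I+C$ invertible, and suppose $T_v=(I+C)T_w$. Put $y=T_wx$, so that $v=w+Cy$. A linear change of the first $k$ variables gives
$$f_v(T_vx)=f_w(y)\,|\det(I+C)|^{-1}\exp\big(\langle Cy,y\rangle+|Cy|^2/2\big).$$
From (1.2),
$$\delta v+\tfrac12|v|^2=\delta w+\tfrac12|w|^2+\langle Cy,y\rangle+\tfrac12|Cy|^2-\operatorname{tr}C-\operatorname{tr}(C\nabla w).$$
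Therefore
$$J_v=J_w\,|\det{}_2(I+C)|\,e^{-\operatorname{tr}(C\nabla w)}.\tag{3.3}$$

*Suppose that $I+B$ is invertible.* Define $w_n$ by (3.2), using $v_n$ and $B_n=\pi_nB\pi_n$. Then $V(w_n)\to0$. By Proposition 1, $w_n$ and $\delta w_n$ tend to zero in probability, and $d_{TV}(\mu_{w_n},\gamma)\to0$.

For any probability measure $\mu$ and $0<\varepsilon<1$,
$$\mu\big(|d\mu/d\gamma-1|>\varepsilon\big)\le2\,d_{TV}(\mu,\gamma)/\varepsilon.$$
Thus $J_{w_n}\to1$ in probability. Since $\mathbb E|\operatorname{tr}(B_n\nabla w_n)|\le\|B\|V(w_n)$, identity (3.3) concludes this case.

*Suppose that $I+B$ is not invertible.* By the Fredholm alternative, there is a unit vector $h$ with $(I+B)^*h=0$. Proposition 1 gives $v_n\to\ell_B$ and $\delta v_n\to\delta\ell_B$ in probability. So the numerator of $J_{v_n}$ is bounded in probability, and
$$\langle h,T_{v_n}X\rangle\to\langle h+B^*h,X\rangle=0\qquad\text{in probability}.$$
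For $r,R>0$ it follows that
$$\mu_{v_n}(f_{v_n}\le R)\le\mu_{v_n}(|\langle h,\cdot\rangle|>r)+R\,\gamma(|\langle h,\cdot\rangle|\le r)\le o(1)+Rr.$$
Hence $f_{v_n}\circ T_{v_n}\to\infty$ and $J_{v_n}\to0$ in probability. ∎

## 4. From conditional Gaussianity to the area formula

Fix $u\in BV$ and write $T,\mu,f$ for $T_u,\mu_u,f_u$. Recall $\kappa_y$ and $p$ from (1.4). For $\mu$-almost every $y$, the measure $\kappa_y$ is carried by $T^{-1}(y)$.

Two points $x,\tilde x$ of the same fibre satisfy $\tilde x-x=u(x)-u(\tilde x)\in H$. With $a=c/s$, we can therefore define
$$\rho_s=\int\exp\Big(a\langle\tilde x-X,X'\rangle-\frac{a^2}2|\tilde x-X|^2\Big)\,\kappa_{TX}(d\tilde x).$$
It is almost surely positive. It is also almost surely finite, since $\mathbb E[\rho_s\mid X]=1$.

**Proposition 3.** *For each $s\in(0,1)$, almost surely,*
$$J_u(X)=\rho_s\,J_{u^\xi}(Z).\tag{4.1}$$

*Proof.* Let $P$ be the law of $(\xi,TX)$ and $Q$ the law of $(\xi,X)$. We compute $dP/dQ$ in two ways using (2.1).

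Condition first on $\xi$, whose law is $\gamma$ under both measures. By (2.3), the two conditional laws are the images of $\mu_{u^\xi}$ and $\gamma$ under the bijection $z\mapsto c\xi+sz$. Hence
$$\frac{dP}{dQ}(\xi,TX)=f_{u^\xi}(T_{u^\xi}Z).\tag{4.2}$$

Now condition on the second coordinate $y$, whose laws are $\mu$ and $\gamma$. The conditional laws of the first coordinate are, respectively,
$$\int\mathcal N\big(cy-cu(\tilde x),s^2I\big)\,\kappa_y(d\tilde x)\qquad\text{and}\qquad\mathcal N(cy,s^2I).$$
By the Cameron–Martin formula, the density of the first with respect to the second is
$$\xi\mapsto\int\exp\Big(-a\Big\langle u(\tilde x),\frac{\xi-cy}{s}\Big\rangle-\frac{a^2}2|u(\tilde x)|^2\Big)\kappa_y(d\tilde x).$$
At $y=TX$ we have $(\xi-cy)/s=X'-au(X)$. Completing the square gives
$$\frac{dP}{dQ}(\xi,TX)=f(TX)\,q\,\rho_s,\qquad q=\exp\Big(-a\langle u(X),X'\rangle+\frac{a^2}2|u(X)|^2\Big).\tag{4.3}$$

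Finally, $Z=sX-cX'$, and $\nabla u^\xi(Z)=\nabla u(X)$ by Lemma 3. Comparing the partial sums in (1.2) gives
$$\delta u^\xi(Z)=\delta u(X)-a\langle u(X),X'\rangle.$$
Since $s^{-2}=1+a^2$, the numerator of $J_{u^\xi}(Z)$ is $q$ times that of $J_u(X)$. By (4.2) and (4.3), its denominator is $q\rho_s$ times that of $J_u(X)$. ∎

**Proposition 4.** *For $\gamma$-almost every $x$, with $1/\infty=0$,*
$$\frac1{f(Tx)}=p(x)\,|\Lambda(x)|.\tag{4.4}$$
*Moreover, $p>0$ almost everywhere on $M$.*

*Proof.* We let $s\to0$ in (4.1).

**The factor $J_{u^\xi}(Z)$.** Let $\mathcal K\subset\mathcal S$ be compact and let $\varepsilon>0$. There is $\eta>0$ such that
$$B\in\mathcal K,\quad V(v-\ell_B)\le\eta\quad\Longrightarrow\quad\gamma\Big(\big|J_v-|\det{}_2(I+B)|\big|>\varepsilon\Big)\le\varepsilon.$$
Otherwise there would be counterexamples $(v_n,B_n)$ with $B_n\to B$ and $V(v_n-\ell_{B_n})\to0$. This contradicts Proposition 2, because $V(\ell_{B_n}-\ell_B)=\|B_n-B\|$ and $\det_2$ is continuous.

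Apply this conditionally on $\xi$, with $v=u^\xi$ and $B=\nabla u(\xi)$. The law of $\nabla u(\xi)$ is tight and does not depend on $s$. Lemma 3 therefore yields
$$J_{u^\xi}(Z)\to|\det{}_2(I+\nabla u(X))|\qquad\text{in probability}.\tag{4.5}$$

**The factor $\rho_s$.** Condition on $X=x$. Then $\rho_s-p(x)$ is the density with respect to $\gamma$, evaluated at $X'$, of the measure
$$\nu_a=\int_{\tilde x\ne x}\mathcal N\big(a(\tilde x-x),I\big)\,\kappa_{Tx}(d\tilde x).$$
For the box $E=\{y:\max_{i\le k}|y_i|\le R\}$, we have
$$\mathbb E\big[1\wedge(\rho_s-p(x))\mid X=x\big]\le\gamma(W\setminus E)+\nu_a(E).$$
As $s\to0$ we have $a\to\infty$, and dominated convergence gives
$$\limsup_{a\to\infty}\nu_a(E)\le\kappa_{Tx}\big(\tilde x\ne x,\ \pi_k\tilde x=\pi_kx\big).$$
Let $R\to\infty$ and then $k\to\infty$. This shows that $\rho_s\to p(X)$ in probability.

**Conclusion.** Passing to the limit in (4.1) gives $J_u=p\,|\det_2(I+\nabla u)|$, which is (4.4). Since $\rho_s>0$, formulas (4.1) and (4.5) also give
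$$\gamma(M\cap\{J_u=0\})=\mathbb P\big(X\in M,\ J_{u^\xi}(Z)=0\big)\to0.$$
The left side does not depend on $s$. Thus $J_u>0$, and hence $p>0$, almost everywhere on $M$. ∎

*Proof of Theorem 2.* The series (1.2) converges by Proposition 1(b). Fix Borel versions of all the functions involved.

Let $W_1$ be the set of $x$ such that (4.4) holds, $f(Tx)>0$, and $p(x)>0$ if $x\in M$. It has full measure. For $x\in W_1$,
$$x\in M\iff f(Tx)<\infty.\tag{4.6}$$
The set $Y_0=\{y:\kappa_y(W_1\cap T^{-1}(y))=1\}$ has full $\mu$-measure. Put $W_0=W_1\cap T^{-1}(Y_0)$.

Let $y\in Y_0$ with $f(y)<\infty$. Every point $x$ of $W_0\cap T^{-1}(y)$ is an atom of $\kappa_y$, of mass $p(x)>0$. This set is therefore countable, and it carries $\kappa_y$. By (4.4) and (4.6),
$$\int g|\Lambda|\,d\gamma=\int_{Y_0\cap\{0<f<\infty\}}\frac{\mu(dy)}{f(y)}\int\frac{g}{p}\,d\kappa_y=\int_{Y_0\cap\{0<f<\infty\}}\ \sum_{x\in W_0,\ Tx=y}g(x)\;\gamma(dy).$$
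The sum is empty when $y\notin Y_0$ or $f(y)=0$, and $\{f=\infty\}$ is $\gamma$-null. This proves (i).

For (ii), take $g=1_M\,(\varphi\circ T)/|\Lambda|$ in (i), with $\varphi\ge0$ Borel. This identifies the image of $\gamma|_M$. By (4.6), the image of $\gamma|_{W\setminus M}$ is carried by the null set $\{f=\infty\}$.

Finally, $T$ has countable fibres on $W_0\cap M$, so (iii) follows from the Lusin–Novikov theorem. ∎

*Proof of Theorem 3.* Put $\beta=\|(I+\nabla u(\xi))^{-1}\|_{op}$. It is almost surely finite, and its law does not depend on $s$. For $v\in BV$, put
$$\varepsilon_s(v)=4\big(\beta\,V(v^\xi-\ell_{\nabla u(\xi)})\big)^{1/2}.$$
By (2.3) and Proposition 1(c), the distance in (i) is at most $1\wedge\varepsilon_s(u)$. This tends to zero in probability by Lemma 3.

For (ii), let $m_n$ and $m$ be the means of $u_n^\xi$ and $u^\xi$ for fixed $\xi$. The Gaussian laws with these means and covariance $A(\xi)$ are at distance at most $\beta|m_n-m|$. Conditioning on $\xi$ gives
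$$d_{TV}(\mu_{u_n},\mu_u)\le\mathbb E\big[1\wedge\big(\varepsilon_s(u_n)+\varepsilon_s(u)+\beta|m_n-m|\big)\big].$$
For fixed $s$, both $|m_n-m|$ and $V(u_n^\xi-u^\xi)$ tend to zero in $L^1$, the latter by Lemma 3. So the upper limit in $n$ is at most $\mathbb E[1\wedge2\varepsilon_s(u)]$. Now let $s\to0$. ∎

## 5. Appendix

### 5.1 Proofs of Theorems 4, 5 and 6

*Proof of Theorem 4.* Since $\pi_nu\to u$ in $\mathbb D^{1,2}(H)$, the series (1.2) converges in $L^2$ to the Skorokhod integral of $u$, which is centered [16]. By (4.4),
$$\log f(TX)=\delta u+\tfrac12|u|^2-\log|\det{}_2(I+\nabla u)|-\log p.$$
Each term on the right has integrable negative part. The expectation of the left side is $D(\mu\|\gamma)$, including when $\mu$ has a singular part. This proves the formula.

The map $T$ is injective on $\{p=1\}$. Conversely, if $T$ is injective on a set of full measure, almost every $\kappa_y$ is a Dirac mass, and $p=1$ almost everywhere. ∎

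*Proof of Theorem 5.* Put $u=\nabla\phi$ and $g_n=\mathbb E_ng$. Let $I+u_n$ be the Brenier map from $\gamma_n$ to $g_n\gamma_n$. We also regard $u_n$ as a field on $W$.

**A uniform bound on $V(u_n)$.** The derivative of $I+u_n$ is a positive semidefinite matrix measure. Write $I+A_n$ for its Lebesgue density. Let $\tau_n$ be the integral of the Gaussian density against the trace of its singular part. Integration by parts with cutoffs gives
$$\mathbb E\langle u_n,X\rangle=\mathbb E\operatorname{tr}A_n+\tau_n.$$
McCann's theorem [15, Theorem 4.4] states that, almost everywhere,
$$g_n(x+u_n)\det(I+A_n)\,e^{-\langle u_n,x\rangle-|u_n|^2/2}=1.$$
Put $S_n=\operatorname{tr}A_n-\log\det(I+A_n)$. Taking logarithms and expectations, we obtain
$$\mathbb ES_n+\tau_n+\tfrac12\mathbb E|u_n|^2=D(g_n\gamma_n\|\gamma_n)\le D.$$
For $\lambda>-1$ we have $\lambda-\log(1+\lambda)\ge\frac14(\lambda^2\wedge|\lambda|)$. Applied to the eigenvalues of $A_n$, this gives $\|A_n\|\le2\sqrt{S_n}+4S_n$. Hence
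$$V(u_n)\le\mathbb E\|A_n\|+\tau_n\le2\sqrt D+4D.$$

**Convergence of $u_n$.** Projecting the optimal coupling gives $\mathbb E|u_n|^2\le\mathbb E|u|^2$. The laws of $(X,X+u_n(X))$ are tight, and the cost is lower semicontinuous. Every limit point is thus an optimal coupling of $\gamma$ and $\mu$. By uniqueness, these laws converge to that of $(X,TX)$.

Since the first component is fixed, each coordinate of $u_n$ converges in probability to that of $u$. The bound on the norms then gives weak, and hence strong, convergence in $L^2(\gamma;H)$. By Lemma 2, $u\in BV$ with the stated bound.

**The equation.** Passing to the limit in (1.1) shows that each matrix measure $\pi_k(Du+I\gamma)\pi_k$ is symmetric and positive semidefinite. Hence $I+\nabla u\ge0$ and $\Lambda\ge0$ almost everywhere. Since $T$ is almost surely injective, $p=1$. So (4.4) reads $g(T)\Lambda=1$. ∎

*Proof of Theorem 6.* The Lévy–Ciesielski expansion identifies path space with a Borel linear subspace of $W$ of full measure, Wiener measure with $\gamma$, and the Cameron–Martin space with $H$. Put $u(w)=-\int_0^\cdot b(t,w)\,dt$ on this subspace and $u=0$ elsewhere. The equation becomes $TY=B$.

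Since $b$ is adapted, $\nabla u$ has a square-integrable Volterra kernel. It is therefore quasi-nilpotent, and $\det_2(I+\nabla u)=1$. Moreover, $\delta u$ is the Itô integral $-\int b\cdot dw$ [16]. Thus
$$\Lambda=\exp\Big(\int_0^1b\cdot dw-\frac12\int_0^1|b|^2dt\Big).$$
Girsanov's theorem gives $T_\#(\Lambda\gamma)=\gamma$, as well as weak existence. Taking $g=\varphi\circ T$ in (1.3), we find that almost every $y$ has exactly one preimage in $W_0$.

Let $Y$ and $\tilde Y$ be solutions driven by the same Brownian motion $B$. By Girsanov's theorem their laws are equivalent to $\gamma$, so both lie in $W_0$ almost surely. Since $TY=T\tilde Y=B$ has law $\gamma$, we get $Y=\tilde Y$. The Yamada–Watanabe theorem now yields a strong solution. ∎

### 5.2 Proof of Lemma 4

Expectations here refer to $\gamma_d$, and $L^{-1}$ is the pseudo-inverse of $L$. The domain of $L$ is $W^{2,2}(\gamma_d)$, and $\mathbb E\|\nabla^2\psi\|^2\le\mathbb E(L\psi)^2$.

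Let $\mathcal R$ and $\mathcal Q$ be the $L^2$ adjoints of $\nabla^2L^{-1}$ and $\nabla L^{-1}$. Then $\mathcal R$ is a contraction, and the hypothesis says that $F=\mathcal RG+\mathcal Qb$.

By Mehler's formula,
$$|\nabla L^{-1}h|\le\|h\|_\infty\sqrt{2/\pi}\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\sqrt{\pi/2}\,\|h\|_\infty.$$
By duality, $\mathbb E|\mathcal Qb|\le\sqrt{\pi/2}\,\mathbb E|b|$. It remains to prove that $\mathbb E[1\wedge|\mathcal RG|]\le2\sqrt\eta$, where $\eta=\mathbb E\|G\|$. We may assume $\eta\le1$.

**A variational decomposition.** On $W^{1,2}(\gamma_d;\mathbb R^{d\times d})$ consider the inner product
$$\mathcal E(U,\Phi)=\mathbb E\langle\nabla U,\nabla\Phi\rangle+2\,\mathbb E\langle U,\Phi\rangle.$$
Let $U$ minimize the continuous, convex, coercive functional
$$\tfrac12\mathcal E(U,U)-\mathbb E\langle G,U\rangle+\mathbb E\|U\|.$$
For every $\Phi$, minimality and convexity give
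$$\mathbb E\langle G,\Phi\rangle-\mathcal E(U,\Phi)\le\mathbb E\|U+\Phi\|-\mathbb E\|U\|\le\mathbb E\|\Phi\|.$$
The left side therefore equals $\mathbb E\langle\Gamma,\Phi\rangle$ for a matrix field $\Gamma$ with $\|\Gamma\|\le1$. Taking $\Phi=-U$ shows that $\langle\Gamma,U\rangle=\|U\|$ almost everywhere. In particular,
$$G=\Gamma+(L+2)U,\qquad U\in W^{2,2}(\gamma_d;\mathbb R^{d\times d}).$$

**Size of the two parts.** Put $\Omega=\{U\ne0\}$ and $\Phi_\varepsilon=U/\sqrt{\|U\|^2+\varepsilon}$. As a function of $U$, this is the gradient of a convex function and vanishes at zero. Hence $\mathcal E(U,\Phi_\varepsilon)\ge0$, and
$$\mathbb E\frac{\|U\|}{\sqrt{\|U\|^2+\varepsilon}}=\mathbb E\langle\Gamma,\Phi_\varepsilon\rangle\le\mathbb E\langle G,\Phi_\varepsilon\rangle\le\mathbb E[\|G\|1_\Omega].$$
Letting $\varepsilon\to0$ gives $\gamma_d(\Omega)\le\mathbb E[\|G\|1_\Omega]\le\eta$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice, $\nabla U$ and $\nabla^2U$ vanish almost everywhere off $\Omega$. Hence $\Gamma=G$ there, and
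$$\mathbb E\|\Gamma\|^2\le\mathbb E\|\Gamma\|\le\gamma_d(\Omega)+\mathbb E[\|G\|1_{\Omega^c}]\le\eta.$$

**Conclusion.** For polynomial $h$ we have $(L+2)\nabla^2L^{-1}h=\nabla^2h$. Consequently
$$\mathcal R(L+2)U=\sum_{i,j}\partial_i^*\partial_j^*U_{ij},$$
which vanishes almost everywhere off $\Omega$. So $\mathcal RG=\mathcal R\Gamma$ off $\Omega$, and
$$\mathbb E[1\wedge|\mathcal RG|]\le\gamma_d(\Omega)+\big(\mathbb E\|\Gamma\|^2\big)^{1/2}\le\eta+\sqrt\eta\le2\sqrt\eta.\qquad∎$$

### 5.3 Proofs of technical results

By a cutoff argument, it suffices to check (1.1) for $\varphi\in C_c^\infty(\mathbb R^n)$ and all large $n$. It then also holds for Schwartz functions on $\mathbb R^n$, $n\ge j$.

*Proof of Lemma 1.* Put $t=1/n$ and $w_n=P_t\pi_n\mathbb E_nu$. This is a smooth field on $\mathbb R^n$, and $w_n\to u$ in $L^1(\gamma;H)$.

The kernel $k_t(x,y)$ is a Schwartz function of $y$, and $\partial_{x_j}k_t=e^{-t}\partial^*_{y_j}k_t$. Therefore
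$$\nabla w_n(x)=e^{-t}\int k_t(x,\pi_ny)\,\pi_n\,Du(dy)\,\pi_n.$$
The contribution of $\nabla u\,\gamma$ is $e^{-t}\pi_n(P_t\mathbb E_n\nabla u)\pi_n$, which tends to $\nabla u$ in $L^1(\gamma;\mathcal S)$. The contribution of $D^\perp u$ has norm at most
$$r_n(x)=\int k_t(x,\pi_ny)\,|D^\perp u|(dy).$$

The measures $r_n\gamma$ have mass $|D^\perp u|(W)$. They converge weakly to $|D^\perp u|$, since their finite-dimensional marginals do. By (2.2), $r_n\to0$ in probability. Thus $w_n$ has the three required properties. Multiplying it by a cutoff of sufficiently large radius makes it cylindrical, with an error at most $1/n$ in $W^{1,1}(\gamma_n)$. ∎

*Proof of Lemma 2.* For $\Phi\in C_c^\infty(\mathbb R^k;\mathbb R^{k\times k})$, passing to the limit gives
$$\Big|\sum_{i,j\le k}\int u_i\,\partial_j^*\Phi_{ij}\,d\gamma\Big|\le C\sup\|\Phi\|.$$
By the Riesz representation theorem, this functional is given by a matrix measure $m_k$ on $\mathbb R^k$ of variation at most $C$. For $l\ge k$, the measure $m_k$ is the marginal of $\pi_km_l\pi_k$.

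It follows that the marginals of $|m_l|$ on $\mathbb R^k$ increase with $l$ to a measure $\lambda_k$ of mass at most $C$. The $\lambda_k$ are consistent, so they are the marginals of a measure $\lambda$ on $W$.

Write $m_k=\Sigma_k\lambda_k$, with $\|\Sigma_k\|\le1$. For $k\ge\max(i,j)$, the entries $(\Sigma_k)_{ij}$ form a bounded $\lambda$-martingale. By Fatou's lemma, their limits define a field $\Sigma$ with $\|\Sigma\|\le1$. The measure $Du=\Sigma\lambda$ satisfies (1.1). ∎

*Proof of Lemma 3.* The map $(x,x')\mapsto(\xi,z)=(cx+sx',sx-cx')$ is an involution preserving $\gamma\otimes\gamma$. Under it, $\partial^*_{z_j}=s\,\partial^*_{x_j}-c\,\partial^*_{x'_j}$.

Let $\Theta$ be the image of $Du\otimes\gamma$. Let $\chi,\varphi$ be cylindrical and vanish when the $j$-th coordinate is large. Since $u$ does not depend on $x'$, identity (1.1) gives
$$\int\chi(\xi)\Big(\int u_i^\xi\,\partial_j^*\varphi\,d\gamma\Big)\gamma(d\xi)=\int\chi(\xi)\varphi(z)\,d\Theta_{ij}.\tag{5.1}$$
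Here $\Theta=\nabla u(c\xi+sz)\,\gamma\otimes\gamma+\Theta^\perp$, and $\Theta^\perp$ is singular with respect to $\gamma\otimes\gamma$.

Let $\omega_s$ be the first marginal of $|\Theta^\perp|$, and let $E$ be a $\gamma$-null set carrying its singular part. By disintegration, $\Theta^\perp=\gamma(d\xi)\theta_\xi(dz)$ on $(W\setminus E)\times W$, where the $\theta_\xi$ are $\mathcal S$-valued measures with
$$|\theta_\xi|(W)=\frac{d\omega_s}{d\gamma}(\xi).$$
By Fubini's theorem, $\theta_\xi\perp\gamma$ for almost every $\xi$.

In (5.1), vary $\chi$ and compare densities off $E$. Then let $\varphi$ run through a countable dense family in each $C_c^\infty(\mathbb R^n)$. We find that, for almost every $\xi$, $u^\xi\in BV$ and
$$Du^\xi=\nabla u(c\xi+s\,\cdot)\,\gamma+\theta_\xi.$$
This identifies $\nabla u^\xi$ and gives $\mathbb EV(u^\xi)\le V(u)$. It also gives
$$V\big(u^\xi-\ell_{\nabla u(\xi)}\big)=\mathbb E\big[\|\nabla u(X)-\nabla u(\xi)\|\ \big|\ \xi\big]+\frac{d\omega_s}{d\gamma}(\xi).$$

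As $s\to0$, we have $\mathbb E\|\nabla u(X)-\nabla u(\xi)\|\to0$. Indeed, this holds for bounded continuous maps in place of $\nabla u$, and it extends to $L^1(\gamma;\mathcal S)$ by density because $X$ and $\xi$ both have law $\gamma$.

Finally, $\omega_s$ is the image of $|D^\perp u|\otimes\gamma$ under $(x,x')\mapsto cx+sx'$, so it converges weakly to $|D^\perp u|$. By (2.2), $d\omega_s/d\gamma\to0$ in probability. ∎
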